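\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{main}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\GR}{GR}
\DeclareMathOperator{\AR}{AR}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}

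\title{Limsup of Analytic Rank and Lower Bounds on Geometric Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kopparty, Moshkovitz and Zuiddam showed that the geometric rank of an integer
tensor is the liminf of its analytic ranks modulo primes, and asked how much
larger the limsup can be. We prove that for tensors of order $k$ the supremum
of the ratio is $k/2+O(\log k)$. For order three it lies between $3/2$ and
$e/(e-1)=1.58\ldots$. The lower bound comes from twisting hypergraphs by a
cyclic Galois group, and the upper bound is a nonlinear analogue of Lov\'asz's
rounding of fractional vertex covers. We also prove that the slice rank of a
$3$-tensor over an algebraically closed field is at most $9/5$ times its
geometric rank, improving the constant $2$ of Cohen and Moshkovitz. Over the
complex numbers the constant cannot be less than $8/5$.
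\end{abstract}

\section{Introduction}

Geometric rank was introduced by Kopparty, Moshkovitz and Zuiddam~\cite{KMZ},
who compared it with two older parameters. It is at most the slice rank, and
for a tensor with integer coefficients it is the liminf, over primes $p$, of
the analytic rank modulo $p$. They asked how large the gap to the slice rank
can be \cite[Section~7]{KMZ}, and how large the gap between that liminf and
the limsup can be \cite[Section~9]{KMZ}. In this paper, we:
\begin{itemize}
\item construct integer tensors of order $k$ whose analytic rank modulo most
primes exceeds their geometric rank by a factor arbitrarily close to $k/2$,
\item prove that, for large primes, this factor is optimal up to an additive
$\frac16\ln(k-1)$,
\item and show that for complex $3$-tensors the supremum of the ratio of slice
rank to geometric rank lies between $8/5$ and $9/5$.
\end{itemize}

\subsection{Geometric rank and analytic rank}

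We view a $k$-tensor over a field $\FF$ as a multilinear form
$T\colon \FF^{n_1}\times\cdots\times\FF^{n_k}\to\FF$. Let
$n=n_1+\cdots+n_{k-1}$, and let $\V(T)\subseteq\overline{\FF}^{\,n}$ be the
common zero set of the polynomials
\[
f_\ell=T(x_1,\ldots,x_{k-1},e_\ell),\qquad \ell=1,\ldots,n_k.
\]
The \emph{geometric rank} of $T$ is $\GR(T)=\codim\V(T)$. For a tensor $T$
over $\ZZ$ we take the geometric rank over $\CC$, and write $T_p$ for the
reduction modulo $p$. The \emph{analytic rank} of Gowers and Wolf~\cite{GW} is
\[
\AR(T_p)=n-\log_p|\V(T_p)(\FF_p)|.
\]
It is proved in \cite{KMZ} that $\liminf_p\AR(T_p)=\GR(T)$. The first
quantity we study is thus
\[
\rho_k=\sup_T\frac{\limsup_p\AR(T_p)}{\liminf_p\AR(T_p)}
=\sup_T\frac{\limsup_p\AR(T_p)}{\GR(T)},
\]
where $T$ ranges over the nonzero $k$-tensors over $\ZZ$. For matrices we have
$\rho_2=1$.

\begin{example}\label{ex}
The liminf need not be a limit. Identify $\ZZ^4$ with $\ZZ[i]^2$ and let
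\[
T(x,y,z)=\operatorname{Re}\bigl(x_0y_1\bar z_1+y_0z_1\bar x_1+z_0x_1\bar y_1\bigr).
\]
Over $\CC$ a variable and its conjugate become independent coordinates. Then
$T$ has six monomials, each divisible by $x_1$, $y_1$ or $z_1$. So the slice
rank, and hence $\GR(T)$, is at most $3$. If $p\equiv3\pmod 4$, then the
variables range over the field $\FF_{p^2}$, and the equations of $\V(T_p)$ read
$x_1\bar y_1=0$ and $x_0y_1+x_1\bar y_0=0$. The solutions form the three planes
$x_0=x_1=0$, $x_1=y_1=0$ and $y_0=y_1=0$, with $3p^4-2p^2$ points in total.
Hence $\AR(T_p)\to4$ along these primes.
\end{example}

\subsection{Overview: known comparisons}

\paragraph{Slice rank.}
The slice rank $\SR(T)$ of Tao~\cite{Tao} is the least $r$ such that $T$ is a
sum of $r$ multilinear forms that each have a linear factor. Equivalently, it
is the least total codimension of subspaces of the $\FF^{n_i}$ on whose product
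$T$ vanishes. We have $\GR(T)\le\SR(T)$ in every order~\cite{KMZ}. For
$3$-tensors, Cohen and Moshkovitz~\cite{CM} proved that $\SR(T)\le2\GR(T)$ over
algebraically closed fields and $\SR(T)\le3\GR(T)$ over perfect fields; see
also~\cite{AKZ}. The $3\times3$ determinant has slice rank $3$ and geometric
rank $2$.

\paragraph{Analytic rank.}
Lovett~\cite{Lov19} proved that analytic rank is at most slice rank, so that
$\rho_3\le3$. Chen and Ye~\cite{CY} compared analytic and geometric rank in
every order, through the rank and subrank of multiplication in extension
fields. Moshkovitz and Zhu~\cite{MZ} made the constants independent of the
field, which gives $\rho_k=O(k^2)$. When $p$ is large one can bound that
subrank by polynomial interpolation, and their argument then gives
$\rho_k\le k-1$. This is the best bound we know how to extract from earlier
work. We are not aware of an earlier nontrivial lower bound on $\rho_k$.

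\paragraph{Fractional vertex covers.}
Lov\'asz~\cite{Lov75} proved that the vertex cover number of a $k$-partite
$k$-uniform hypergraph is at most $k/2$ times its fractional cover number.
Aharoni, Holzman and Krivelevich~\cite{AHK} showed that $k/2$ is optimal. The
same factor appears when slice rank is compared with the $G$-stable rank of
Derksen~\cite{Der}. These results concern linear subspaces on which a tensor
vanishes, whereas the large components of $\V(T)$ need not be linear.

\subsection{Our results}

\paragraph{Tensors with a large gap.}
We show that a fractional vertex cover can be turned into an integral one that
exists over $\CC$ but not over $\FF_p$ (see Theorem~\ref{thm:construction}).

\begin{main}\label{main:lower}
For every $k\ge3$ and $\eps>0$ there is a nonzero $k$-tensor $T$ over $\ZZ$
such that
\[
\AR(T_p)\ge(k/2-\eps)\GR(T)
\]
for a set of primes $p$ of density at least $1-\eps$.
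\end{main}

\paragraph{The limsup of analytic rank.}
Define $\lambda_2=1$ and $\lambda_k=1/(1-e^{-1/\lambda_{k-1}})$ for $k\ge3$.
Thus $\lambda_3=e/(e-1)=1.58\ldots$, $\lambda_4=2.13\ldots$ and
$\lambda_5=2.67\ldots$. We prove that the construction is close to optimal
(see Theorem~\ref{thm:rational} and Lemma~\ref{lem:lambda}).

\begin{main}\label{main:upper}
For every $k\ge3$ and every $k$-tensor $T$ over $\ZZ$,
\[
\limsup_{p\to\infty}\AR(T_p)\le\lambda_k\GR(T).
\]
Consequently,
\[
\frac k2\le\rho_k\le\lambda_k\le\frac k2+\frac16\ln(k-1).
\]
\end{main}

This determines $\rho_k$ asymptotically, and to within $10\%$ for every $k$.
We do not determine its exact value.

The proof finds an absolutely irreducible subvariety of $\V(T)$ that is defined
over $\QQ$ and has small codimension. The fractional cover number is replaced
by the log canonical threshold $\lct(T)$ of the ideal $(f_1,\ldots,f_{n_k})$,
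and the coordinate subspaces produced by rounding are replaced by minimal log
canonical centers. Along the way we obtain $\lct(T)\ge\GR(T)/\lambda_k$ for
every complex $k$-tensor. The general bound of de Fernex, Ein and
Musta\c{t}\u{a}~\cite{dFEM} for forms of degree $k-1$ gives $\GR(T)/(k-1)$, so
multilinearity gains a factor that tends to two.

\paragraph{Slice rank.}
The constant $2$ of Cohen and Moshkovitz comes from a tangent space. Using
second-order information we show that it is not optimal (see
Theorem~\ref{thm:slice} and Lemma~\ref{lem:oct}).

\begin{main}\label{main:slice}
For every $3$-tensor $T$ over an algebraically closed field,
\[
\SR(T)\le\tfrac95\GR(T).
\]
Over $\CC$ the constant $9/5$ cannot be replaced by one smaller than $8/5$.
\end{main}

The example is octonion multiplication, whose geometric rank was computed by
Dole\v{z}\'alek, Pielasa and Wu~\cite{DPW}.

\subsection*{Organization of this paper}

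Section~\ref{sec:construction} contains the construction.
Section~\ref{sec:lct} collects what we need about log canonical thresholds, and
Section~\ref{sec:upper} proves Theorem~\ref{main:upper}.
Section~\ref{sec:slice}, which can be read on its own, proves
Theorem~\ref{main:slice}.

\section{Analytic rank can exceed geometric rank}\label{sec:construction}

In this section we generalize Example~\ref{ex}.

\begin{theorem}\label{thm:construction}
Let $k\ge3$ and let $m\ge k$ be prime. There is a $k$-tensor $T$ over $\ZZ$
and a set of primes of density $1-1/m$ such that, as $p\to\infty$ in this set,
\[
\GR(T)\le m(2m/k+1)\qquad\text{and}\qquad\AR(T_p)\ge m(m-k+2)-o(1).
\]
\end{theorem}

Theorem~\ref{main:lower} follows by taking $m$ large and discarding finitely
many primes.

\paragraph{The hypergraph.}
We use a version of the hypergraphs of \cite{AHK}. Let $h=\lfloor2m/k\rfloor$.
Each of $k$ disjoint classes $V_1,\ldots,V_k$ has one vertex of each weight
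$1,\ldots,h$, and $m$ vertices of weight $0$. Write $w(v)$ for the weight of
$v$. Let $H$ be the set of all $e=(v_1,\ldots,v_k)\in V_1\times\cdots\times V_k$
with $w(v_1)+\cdots+w(v_k)\ge m$. Put $\tau=m-k+2$.

\begin{lemma}\label{lem:cover}
Every set of vertices meeting all edges of $H$ has size at least $\tau$.
\end{lemma}
\begin{proof}
This is clear if the set contains a whole class. Otherwise let $a_i$ be the
largest weight of a vertex of $V_i$ outside the set. Then $\sum_ia_i\le m-1$.
The set has at least $\sum_i(h-a_i)\ge kh-m+1$ elements, and $kh\ge2m-k+1$.
\end{proof}

\paragraph{The tensor.}
Let $L\subseteq\CC$ be a cyclic extension of $\QQ$ of degree $m$, for instance
inside $\QQ(\zeta_q)$ for a prime $q\equiv1\pmod m$. Let $\sigma$ generate its
Galois group and let $\OO\cong\ZZ^m$ be its ring of integers. We give each
vertex $v$ a variable $x_v\in\OO$. For an edge $e=(v_1,\ldots,v_k)$ put
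$t_i(e)=w(v_1)+\cdots+w(v_{i-1})$. Given coefficients $c_e\in\OO$, define a
$\ZZ$-multilinear form on $\OO^{V_1}\times\cdots\times\OO^{V_k}$ by
\[
T=\sum_{e\in H}\Tr_{L/\QQ}\Bigl(c_e\prod_{i=1}^k\sigma^{-t_i(e)}(x_{v_i})\Bigr).
\]
The functions $x_{v,j}=\sigma^j(x_v)$, for $j\in\ZZ/m\ZZ$, extend to linear
coordinates on $\OO\otimes\CC$. With $c_{e,j}=\sigma^j(c_e)$ we have
\begin{equation}\label{eq:split}
T=\sum_{e\in H}\ \sum_{j\in\ZZ/m\ZZ}c_{e,j}\prod_{i=1}^kx_{v_i,\,j-t_i(e)}.
\end{equation}

\begin{lemma}\label{lem:smallGR}
For every choice of the $c_e$ we have $\GR(T)\le m(2m/k+1)$.
\end{lemma}
\begin{proof}
Fix $e\in H$ and $0\le j<m$. The weights in $e$ add up to at least $m$, so
$t_i(e)\le j<t_i(e)+w(v_i)$ for some $i$. Hence every monomial in
\eqref{eq:split} contains a coordinate $x_{v,l}$ with $0\le l<w(v)$. Over
$\CC$ we get $\GR(T)\le\SR(T)\le\sum_vw(v)=kh(h+1)/2\le m(2m/k+1)$.
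\end{proof}

Let $V'=V_1\cup\cdots\cup V_{k-1}$, so that $n=m|V'|$. For $z\in V_k$ let
$f_{z,j}$ be the coefficient of $x_{z,j}$ in \eqref{eq:split}. For
$S\subseteq V'$ let $\mathbb{T}_S$ be the torus on which $x_{v,j}\ne0$ for all
$v\in S$ and all $j$, while $x_{v,j}=0$ for all $v\in V'\setminus S$ and all
$j$. Let $Z_S\subseteq\mathbb{T}_S$ be the common zero set of the $f_{z,j}$.

\begin{lemma}\label{lem:generic}
The $c_e\in\OO$ can be chosen so that every nonempty $Z_S$ has dimension at
most $n-m\tau$ over $\CC$.
\end{lemma}
\begin{proof}
Fix $S$. Call $z\in V_k$ \emph{active} if it lies in an edge whose other
vertices are all in $S$, and let $a$ be the number of active vertices. The
active vertices together with $V'\setminus S$ meet every edge. So
$|V'|-|S|+a\ge\tau$ by Lemma~\ref{lem:cover}.

Treat the $c_{e,j}$ as $m|H|$ independent complex parameters. Each occurs in
exactly one $f_{z,j}$. For a fixed point of $\mathbb{T}_S$, the $ma$ equations
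$f_{z,j}=0$ with $z$ active are nonzero linear conditions on disjoint sets of
parameters, and the other equations hold trivially. The variety of pairs
(parameters, point of $Z_S$) therefore has dimension $m|S|+m|H|-ma$. For
parameters in a dense open set, $Z_S$ is thus empty or of dimension at most
$m|S|-ma\le n-m\tau$. Finally, the image of $\OO^H$ under
$(c_e)\mapsto(\sigma^j(c_e))$ is the $\ZZ$-span of a basis of $\CC^{m|H|}$. It
is Zariski dense, so it meets the intersection of these finitely many open
sets.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:construction}]
Choose the $c_e$ as in Lemma~\ref{lem:generic}. The bound on $\GR(T)$ is
Lemma~\ref{lem:smallGR}. Each $Z_S$ is defined over $\OO$, so its dimension
bound persists modulo all but finitely many primes \cite[9.2.6]{EGA}. Since $m$
is prime, the primes that are inert in $L$ have density $1-1/m$ by Chebotarev's
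theorem.

Let $p$ be a large inert prime. Then $\OO/p\OO=\FF_{p^m}$, and the powers of
$\sigma$ induce its $m$ automorphisms. These are linearly independent, so the
$x_{v,j}$ are linear coordinates over $\overline{\FF}_p$, and $\V(T_p)$ is cut
out by the $f_{z,j}$. An $\FF_p$-point of $\V(T_p)$ is a tuple of elements
$x_v\in\FF_{p^m}$, and the conjugates of a nonzero element are all nonzero.
Hence the point lies in the reduction of $Z_S$ for $S=\{v:x_v\ne0\}$. A variety
over $\overline{\FF}_p$ of dimension $d$ and bounded degree has $O(p^d)$ points
in $\FF_p^n$ \cite[Lemma~1]{LW}. We conclude that
$|\V(T_p)(\FF_p)|=O(p^{n-m\tau})$, that is, $\AR(T_p)\ge m\tau-o(1)$.
\end{proof}

\section{Log canonical threshold}\label{sec:lct}

In this section and the next, varieties are over $\CC$, and $\FF\subseteq\CC$
is a finitely generated field. In particular, ``irreducible'' means absolutely
irreducible. We refer to \cite[Chapter~9]{Laz} for the standard facts below.

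\paragraph{Ideals.}
Let $\fa=(g_1,\ldots,g_r)$ be a nonzero polynomial ideal and put
$|g|^2=\sum_\ell|g_\ell|^2$. The \emph{multiplier ideal} $\J(\fa^s)$ consists
of the polynomials $u$ such that $|u|^2|g|^{-2s}$ is locally integrable. The
\emph{log canonical threshold} $\lct(\fa)$ is the supremum of the $s$ with
$1\in\J(\fa^s)$, and we set $\lct(0)=0$. It is at most the codimension of the
zero set of $\fa$, with equality if the $g_\ell$ are linear.

\begin{definition}
For a complex $k$-tensor $T$ we let $\lct(T)=\lct(f_1,\ldots,f_{n_k})$. Thus
$\lct(T)\le\GR(T)$.
\end{definition}

\paragraph{Divisors.}
Let $\Delta=\sum_ia_i\dv(u_i)$, where $a_i\ge0$ and the $u_i$ are nonconstant
polynomials on an affine space $X$. Write $A(E)\ge1$ for the log discrepancy of
a prime divisor $E$ over $X$. We say that $\Delta$ is \emph{log canonical}
(lc) if $\ord_E\Delta\le A(E)$ for all $E$, and \emph{klt} if all these
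inequalities are strict. Being klt is equivalent to local integrability of
$\prod_i|u_i|^{-2a_i}$. If $\Delta$ is lc, then $(1-\eps)\Delta$ is klt for
$0<\eps\le1$. Both conditions can be tested on one log resolution, so the
vectors $(a_i)$ for which $\Delta$ is lc form a rational polytope. An \emph{lc
center} of an lc divisor is the image in $X$ of an $E$ with
$\ord_E\Delta=A(E)$. There are finitely many lc centers.

We use the following two results.

\begin{theorem}[{\cite[Proposition~1.5]{Kaw}}]\label{thm:kaw}
Let $\Delta$ be an effective lc $\QQ$-divisor on a smooth variety. Every
irreducible component of the intersection of two lc centers is an lc center.
\end{theorem}

\begin{theorem}[{\cite[Theorem~3.4]{dFEM}}]\label{thm:dfem}
Let $\fa\neq0$ be generated by forms of degree $d\ge1$, and let $c=\lct(\fa)$.
Then the zero set of $\J(\fa^c)$ has codimension at most $cd$.
\end{theorem}

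The next lemma is our source of irreducible varieties defined over $\FF$. It
follows from these theorems by a standard perturbation.

\begin{lemma}\label{lem:center}
Let $\Delta=\sum_ia_i\dv(u_i)$ be lc, where the $a_i$ are rational and the
$u_i$ are homogeneous with coefficients in $\FF$. There is an irreducible
variety $W\subseteq X$ defined over $\FF$ such that
\begin{enumerate}
\item[\upshape(i)] if a polynomial $u$ does not vanish identically on $W$, then
$\Delta+\eps\dv(u)$ is lc for small $\eps>0$;
\item[\upshape(ii)] $\codim W\le\deg\Delta$, where
$\deg\Delta=\sum_ia_i\deg u_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\Delta$ is klt, take $W=X$. Otherwise, the connected group of scalings
permutes the finitely many lc centers. So each of them is a cone and contains
$0$. By Theorem~\ref{thm:kaw}, a center $W$ of least dimension is contained in
all the others. It is therefore fixed by $\operatorname{Aut}(\CC/\FF)$, and
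hence defined over $\FF$.

(i) The polynomial $u$ does not vanish identically on any lc center. On a log
resolution of $\Delta+\dv(u)$, every divisor $E$ thus has $\ord_E\Delta<A(E)$
or $\ord_Eu=0$. This gives the claim.

(ii) Choose $E$ with image $W$ and $\ord_E\Delta=A(E)$. Choose an ideal
$\mathfrak b$ with zero set $W$ that is generated by forms of one degree $d$.
For rational $0<\eps<1$ and a sufficiently divisible integer $M$, let
\[
\fa=\mathfrak b^{M\eps A(E)}\prod_iu_i^{M(1-\eps)a_i}.
\]
Then $\ord_E\fa\ge MA(E)$, so $c=\lct(\fa)\le1/M$. Since $(1-\eps)\Delta$ is
klt, the zero set of $\J(\fa^c)$ is contained in $W$. Theorem~\ref{thm:dfem}
gives $\codim W\le\eps dA(E)+(1-\eps)\deg\Delta$. Now let $\eps\to0$.
\end{proof}

\section{Geometric rank bounds the limsup of analytic rank}\label{sec:upper}

For a tensor $T$ over $\FF$, let $\GR_\FF(T)$ be the least codimension in
$\CC^n$ of an irreducible subvariety of $\V(T)$ that is defined over $\FF$.

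\begin{theorem}\label{thm:rational}
For every $k\ge2$ and every $k$-tensor $T$ over a finitely generated field
$\FF\subseteq\CC$,
\[
\lct(T)\le\GR(T)\le\GR_\FF(T)\le\lambda_k\lct(T).
\]
\end{theorem}

Only the last inequality needs proof. We will restrict the first argument of
$T$ to a subvariety and use induction on $k$. In the next three lemmas, $k\ge3$
and $T\ne0$. Put $X=\CC^{n_1}$ and $Y=\CC^{n_2}\times\cdots\times\CC^{n_{k-1}}$.
For $x\in X$ let $T_x$ be the $(k-1)$-tensor $T(x,\cdot,\ldots,\cdot)$, and let
\[
K_s(x)=\int_\Omega|f(x,y)|^{-2s}\,dy\ \in(0,\infty],
\]
where $dy$ is the uniform probability measure on the unit ball $\Omega$ of $Y$.

For $k=3$ the condition $\lct(T_x)\le s$ says that a matrix has rank at most
$s$, and it is expressed by minors. The first lemma supplies a substitute for
minors in every order. Its proof uses Viehweg's fiber product trick.

\begin{lemma}\label{lem:minors}
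Let $s>0$ be rational and let $N\ge n_1/s$ be an integer. There is a finite set
$U_s$ of nonconstant forms on $X$, with coefficients in $\FF$ and of degree at
most $Ns$, such that
\begin{enumerate}
\item[\upshape(i)] $|u|^2K_s^N$ is locally integrable on $X$ for every
$u\in U_s$;
\item[\upshape(ii)] if all $u\in U_s$ vanish at $x$, then $\lct(T_x)\le s$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $X\times Y^N$ consider the product of ideals
\[
\fa=\prod_{j=1}^N\bigl(f_1(x,y^{(j)}),\ldots,f_{n_k}(x,y^{(j)})\bigr),
\]
and let $\J=\J(\fa^s)$. Like $\fa$, the ideal $\J$ is preserved by scaling $x$,
by scaling all the $y^{(j)}$, and by $\operatorname{Aut}(\CC/\FF)$. So it is
bihomogeneous and defined over $\FF$. Let $U_s$ be a basis, consisting of forms
over $\FF$, of the space of polynomials in $\J\cap\CC[x]$ of degree at most
$Ns$. Then (i) holds by Tonelli's theorem. We have $K_s(x)\ge C|x|^{-2s}$ for
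some $C>0$, and $Ns\ge n_1$, so (i) shows that $U_s$ contains no constant.

For (ii), suppose that $\lct(T_x)>s$. By Tonelli's theorem again, the
restriction of $\fa$ to $\{x\}\times Y^N$ has trivial multiplier ideal at the
exponent $s$. By the restriction theorem \cite[Section~9.5.A]{Laz}, that
multiplier ideal is contained in the restriction of $\J$. Hence $\J$ is trivial
near $(x,0)$.

Embed $X$ in $\PP^{n_1}$. The generators of $\fa$ are forms of degree $N$ in
$x$, and so they define an ideal sheaf on $\PP^{n_1}\times Y^N$ whose twist by
$\OO(N)$ is globally generated. Write $\J$ also for its multiplier ideal sheaf.
Nadel vanishing over the affine base $Y^N$
\cite[Section~9.4 and 9.1.22]{Laz} gives
\[
H^i(\PP^{n_1}\times Y^N,\J(t))=0\qquad\text{for $i>0$ and $t+n_1+1>Ns$.}
\]
Thus $\J$ is $\lfloor Ns\rfloor$-regular in the sense of Castelnuovo and
Mumford, and $\J(\lfloor Ns\rfloor)$ is globally generated. We obtain a
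polynomial in $\J$, of degree at most $Ns$ in the variables of $X$, that is
nonzero at $(x,0)$. Its part of degree zero in the $y^{(j)}$ lies in the span
of $U_s$ and is nonzero at $x$.
\end{proof}

\begin{lemma}\label{lem:holder}
Let $u_i\in U_{s_i}$ be finitely many forms, all obtained with the same
$N\ge2$. Let $\mu_i\ge0$ satisfy $\sum_i\mu_i\le1$, and suppose that
\[
\Delta_\mu=\frac1{N-1}\sum_i\mu_i\dv(u_i)
\]
is lc. Then $\sum_i\mu_is_i\le\lct(T)$.
\end{lemma}
\begin{proof}
By scaling $\mu$ by $1-\eps$ we may assume that $\Delta_\mu$ is klt. Let
$s=\sum_i\mu_is_i$. H\"older's inequality on $\Omega$ gives, almost everywhere
on $X$,
\[
K_s\le\prod_iK_{s_i}^{\mu_i}
=\prod_i\bigl(|u_i|^2K_{s_i}^N\bigr)^{\mu_i/N}\cdot
\Bigl(\prod_i|u_i|^{-2\mu_i/(N-1)}\Bigr)^{(N-1)/N}.
\]
Each function in parentheses is locally integrable, and the outer exponents add
up to at most $1$. By H\"older's inequality on $X$, the function $K_s$ is
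locally integrable. As $f$ is homogeneous in $y$, it follows that $|f|^{-2s}$
is locally integrable on $X\times Y$.
\end{proof}

We now come to the rounding step.

\begin{lemma}\label{lem:round}
Let $\lambda>0$ and $G\ge0$. Suppose that every irreducible variety
$W\subseteq X$ defined over $\FF$ satisfies
\[
G\le\codim W+\lambda\sup_{x\in W}\lct(T_x).
\]
Then $\lct(T)\ge(1-e^{-1/\lambda})\,G$.
\end{lemma}
\begin{proof}
We may assume that $G>0$. Fix a rational number $0<\eta<G/\lambda$ and an
integer $N\ge\max(2,n_1/\eta)$. List as $(u_i,s_i)$ all pairs with
$u_i\in U_{s_i}$, where $s_i$ ranges over the positive multiples of $\eta$ up
to $G/\lambda+\eta$. Let $P$ be the rational polytope of all $\mu\ge0$ for which
$\Delta_\mu$ is lc. For $\theta\ge0$ define
\[
\Phi(\theta)=\max_{\mu\in P}\sum_i\mu_i(s_i-\theta).
\]
This function is nonnegative, continuous and piecewise linear. By
Lemma~\ref{lem:holder} and linear programming duality,
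\begin{equation}\label{eq:dual}
\lct(T)\ge\max\Bigl\{\sum_i\mu_is_i:\mu\in P,\ \sum_i\mu_i\le1\Bigr\}
=\min_{\theta\ge0}\bigl(\theta+\Phi(\theta)\bigr).
\end{equation}

Put $G'=(1-1/N)(G-\lambda\eta)$ and $b=G'/\lambda$. Let $\theta\in(0,b)$ be a
point where $\Phi$ is differentiable, and let $\mu$ be a vertex of $P$ attaining
$\Phi(\theta)$. Then $\Phi'(\theta)=-\sum_i\mu_i$, and so
$\sum_i\mu_is_i=\Phi(\theta)-\theta\Phi'(\theta)$. Let $W$ be the variety that
Lemma~\ref{lem:center} gives for $\Delta_\mu$. Since $\deg u_i\le Ns_i$,
\[
\codim W\le\frac N{N-1}\bigl(\Phi(\theta)-\theta\Phi'(\theta)\bigr).
\]
Every $u_i$ with $s_i>\theta$ vanishes on $W$. Otherwise
Lemma~\ref{lem:center}(i) would allow us to increase $\mu_i$, contradicting the
choice of $\mu$. Applying Lemma~\ref{lem:minors}(ii) to the first multiple of
$\eta$ above $\theta$, we find $\lct(T_x)\le\theta+\eta$ for all $x\in W$. The
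hypothesis on $G$ now gives
\[
\Phi(\theta)-\theta\Phi'(\theta)\ge G'-\lambda\theta.
\]

The left side equals $-\theta^2(\Phi(\theta)/\theta)'$. We divide by
$\theta^2$, integrate up to $b$, and use $\Phi(b)\ge0$. With
$t=\theta/b\in(0,1]$ this yields $\Phi(\theta)\ge G'(1-t+t\ln t)$. Therefore
\[
\theta+\Phi(\theta)\ge G'\bigl(t/\lambda+1-t+t\ln t\bigr)
\ge G'(1-e^{-1/\lambda}),
\]
as the middle expression is smallest at $t=e^{-1/\lambda}$. The same bound holds
at $\theta=0$ by continuity, and for $\theta>b$ because
$1/\lambda\ge1-e^{-1/\lambda}$. We insert it in \eqref{eq:dual}, and let
$N\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:rational}]
We use induction on $k$, for all fields $\FF$ at once. If $k=2$ or $T=0$, then
$\V(T)$ is a linear space defined over $\FF$ of codimension $\lct(T)$. So let
$k\ge3$ and $T\ne0$.

Recall that the smallest variety defined over $\FF$ through a complex point $x$
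is irreducible exactly when the extension $\FF(x)/\FF$ is regular, and that a
tower of regular extensions is regular \cite[Sections~2.6 and 10.2]{FJ}. Let
$W\subseteq X$ be irreducible and defined over $\FF$, and let $x\in W$ be a
generic point over $\FF$. Such a point exists because $\FF$ is finitely
generated. Then $T_x$ is a tensor over $\FF(x)$. By induction, $\V(T_x)$
contains an irreducible variety $Z$, defined over $\FF(x)$, of codimension at
most $\lambda_{k-1}\lct(T_x)$ in $Y$. Let $y$ be a generic point of $Z$ over
$\FF(x)$. The extension $\FF(x,y)/\FF$ is regular of transcendence degree
$\dim W+\dim Z$, and $(x,y)\in\V(T)$. Hence
\[
\GR_\FF(T)\le\codim W+\lambda_{k-1}\lct(T_x).
\]
Lemma~\ref{lem:round}, with $G=\GR_\FF(T)$ and $\lambda=\lambda_{k-1}$, gives
$\GR_\FF(T)\le\lambda_k\lct(T)$.
\end{proof}

\begin{lemma}\label{lem:lambda}
For $k\ge2$ we have $k/2\le\lambda_k\le k/2+\frac16\ln(k-1)$.
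\end{lemma}
\begin{proof}
For $t>0$ we have $1/(1-e^{-t})=\frac12+\frac12\coth\frac t2$ and
$\frac1t\le\frac12\coth\frac t2\le\frac1t+\frac t{12}$. Hence
\[
\tfrac12\le\lambda_{j+1}-\lambda_j\le\tfrac12+\tfrac1{12\lambda_j}.
\]
The first inequality gives $\lambda_j\ge j/2$. The second then gives
$\lambda_k\le k/2+\sum_{j=2}^{k-1}\frac1{6j}$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:upper}]
By Theorem~\ref{thm:rational}, $\V(T)$ contains an irreducible variety $Z$,
defined over $\QQ$, of codimension at most $\lambda_k\GR(T)$. By the
Bertini--Noether theorem \cite[Proposition~10.4.2]{FJ}, for all but finitely
many $p$ the reduction of $Z$ is an absolutely irreducible subvariety of
$\V(T_p)$ of the same dimension. By the Lang--Weil theorem~\cite{LW} it has
$(1+o(1))p^{\dim Z}$ points over $\FF_p$. Thus $\AR(T_p)\le\codim Z+o(1)$. The
bounds on $\rho_k$ follow from this, Theorem~\ref{main:lower} and
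Lemma~\ref{lem:lambda}.
\end{proof}

\section{Geometric rank is at least five ninths of slice rank}\label{sec:slice}

In this section $T$ is a trilinear form on $X\times Y\times Z$ over an
algebraically closed field of any characteristic. We write $M(x)$ for the
matrix $T(x,\cdot,\cdot)$.

\begin{theorem}\label{thm:slice}
For every such tensor, $\SR(T)\le\frac95\GR(T)$.
\end{theorem}

We will average two bounds. The first is the tangent space argument of Cohen
and Moshkovitz~\cite{CM}, which we recall.

\begin{lemma}\label{lem:tangent}
Let $W\subseteq X$ be irreducible of codimension $c$, with $\rank M(x)\le r$ on
$W$. Then $\SR(T)\le c+2r$. The same holds with the roles of $X$, $Y$ and $Z$
permuted.
\end{lemma}
\begin{proof}
We may assume that $r$ is the largest rank on $W$. Take a smooth point $x\in W$
of rank $r$, with tangent space $X_0$. The $(r+1)$-minors of $M$ vanish on $W$,
so their differentials at $x$ vanish on $X_0$. This says that $T$ vanishes on
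the product of $X_0$ with the left and right kernels of $M(x)$. These three
spaces have codimensions $c$, $r$ and $r$.
\end{proof}

\begin{lemma}\label{lem:pairs}
We have
\[
\SR(T)\le\codim\{(x,x',y)\in X\times X\times Y:T(x,y,\cdot)=T(x',y,\cdot)=0\},
\]
and likewise with $Z$ in place of $Y$.
\end{lemma}
\begin{proof}
Over a point $y$ with $\rank T(\cdot,y,\cdot)=j$, the fiber of this variety is
a linear space of codimension $2j$. So the right side equals
$\min_j\bigl(\codim\{y:\rank T(\cdot,y,\cdot)=j\}+2j\bigr)$. Now apply
Lemma~\ref{lem:tangent} in the direction $Y$.
\end{proof}

\begin{lemma}\label{lem:second}
With $W$, $c$ and $r$ as in Lemma~\ref{lem:tangent}, we have
$\SR(T)\le3c+\frac32r$.
\end{lemma}
\begin{proof}
Again let $r$ be the largest rank on $W$, attained at a smooth point $x_0$.
Choose an affine open neighborhood $U\subseteq X$ of $x_0$ on which some
$r$-minor of $M$ is nowhere zero and the ideal of $W$ is generated by $c$
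functions $g_1,\ldots,g_c$. Let
\[
\Sigma=\{(x,x')\in U\times X:g_i(x+\eps x')\equiv0\bmod\eps^3\text{ for all }i\}.
\]
This set contains $(x_0,0)$ and is cut out by $3c$ equations, so
$\codim\Sigma\le3c$.

Let $(x,x')\in\Sigma$. In suitable bases,
\[
M(x)=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad
M(x')=\begin{pmatrix}A&B\\C&D\end{pmatrix}.
\]
The $(r+1)$-minors of $M$ lie in $(g_1,\ldots,g_c)$, so they vanish at
$x+\eps x'$ modulo $\eps^3$. Hence so does the Schur complement
\[
\eps D-\eps^2C(I_r+\eps A)^{-1}B.
\]
Thus $D=0$ and $CB=0$, which gives $\rank B+\rank C\le r$. The common right
kernel of $M(x)$ and $M(x')$ has codimension $r+\rank B$, and their common left
kernel has codimension $r+\rank C$. One of these is at most $\frac32r$.

So $\Sigma$ is the union of two closed subsets, according to whether the common
kernel in $Y$ or in $Z$ has codimension at most $\frac32r$. One of the two
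subsets has codimension at most $3c$ in $X\times X$. The corresponding variety
in Lemma~\ref{lem:pairs} has codimension at most $3c+\frac32r$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:slice}]
By \cite[Theorem~3.1]{KMZ} we have
$\GR(T)=\min_r(\codim\{x:\rank M(x)=r\}+r)$. So there is a variety $W$ as in
Lemma~\ref{lem:tangent} with $c+r=\GR(T)$. Lemmas~\ref{lem:tangent} and
\ref{lem:second} give
\[
\SR(T)\le\tfrac35(c+2r)+\tfrac25\bigl(3c+\tfrac32r\bigr)=\tfrac95(c+r).\qedhere
\]
\end{proof}

The following lemma completes the proof of Theorem~\ref{main:slice}.

\begin{lemma}\label{lem:oct}
The multiplication tensor $T\in\CC^{8\times8\times8}$ of the complex octonions
has $\GR(T)=5$ and $\SR(T)=8$.
\end{lemma}
\begin{proof}
The value $\GR(T)=5$ is \cite[Example~16]{DPW}. For the upper bound, which is
all we need, note that $M(x)^{\mathsf T}M(x)=(\sum_ix_i^2)I_8$. So $M(x)$ has
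rank at most $4$ on a hypersurface.

In the standard basis $T$ has entries $\pm1$ on a Latin square and zeros
elsewhere. In each direction its slices are therefore orthogonal, of squared
Hermitian norm $8$, and this remains true after unitary changes of basis.
Suppose that $T$ vanishes on a product of subspaces of total codimension $s$.
In orthonormal bases adapted to these subspaces, $s$ slices contain all the
nonzero entries. Hence $64=\|T\|^2\le8s$, and $\SR(T)=8$.
\end{proof}

\section{Open problems}

\begin{itemize}
\item Is $\rho_k=k/2$? Lemma~\ref{lem:round} treats one argument of the tensor
at a time, whereas Lov\'asz's rounding treats all vertex classes together. We
do not know how to do the latter for nonlinear varieties, even when $k=3$.
\item Is $\AR(T)\le\lambda_k\GR(T)$ for every $k$-tensor over every finite
field? Our proof uses characteristic zero, and says nothing about a fixed
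prime.
\item Is $\SR(T)\le\frac85\GR(T)$ for all complex $3$-tensors? By the proof of
Lemma~\ref{lem:oct}, an $n$-dimensional real composition algebra with positive
definite norm gives $\SR=n$ and $\GR\le n/2+1$. The inequality would therefore
extend Hurwitz's bound $n\le8$.
\end{itemize}

\end{document}
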